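# Sharp Worst-Case Thresholds for Spectral Clustering under the Distribution-Free Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Qing's Distribution-Free Model specifies only the means of independent edge weights. Its guarantee for spectral clustering assumes variances at most $\sigma^2$, deviations at most $\tau$, and $\sigma^2n\ge\tau^2\log n$. We determine how far this guarantee can be improved for the same algorithm under the same assumption. Let $\theta$ be the smallest nonzero singular value of the mean matrix divided by $\sigma\sqrt n$.

For two equal communities with mean weights $\pm\rho$, the worst-case limiting squared overlap of the leading eigenvector is $0$ if $\theta^2<e$ and $1-\theta^{-2}$ if $\theta^2>e$. In this model the algorithm's worst-case thresholds are $\theta^2=e$ for beating chance and $\theta^2=(e-1)^2\log n$ for exact recovery. Over all models with boundedly many communities, the worst-case overlap has the same form, with threshold $\theta^2=e^2/(e-1)$. The main step is a set of inequalities valid for every variance profile. The lower bounds concern this algorithm and its eigenvectors, not all estimators.

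## 1. Introduction

Spectral clustering is a standard method for finding communities in networks, and its consistency under the stochastic blockmodel is well understood [2]. Edge weights, however, rarely follow a known law. Qing [1] therefore introduced the Distribution-Free Model (DFM), in which only the expected adjacency matrix has block structure. The accompanying Distribution-Free Algorithm (DFA) applies k-means to the leading eigenvectors. For boundedly many balanced communities and a full-rank connectivity matrix, Theorem 1 of [1] bounds its error by $O(\log n/\theta^2)$.

Known norm bounds [3, 4] remove the logarithm, but they do not locate the point at which the algorithm begins to work. Sharp answers are available for particular noise laws. Under homogeneous Gaussian noise, the squared overlap rises continuously from zero at the Baik–Ben Arous–Péché (BBP) threshold $\theta=1$ and equals $1-\theta^{-2}$ beyond it [5, 6]. Two communities are recovered exactly above $\theta^2=2\log n$ [7]. A distribution-free guarantee must also cover noise that is sparse, skewed and unevenly spread over the network. To our knowledge, its sharp form was not known.

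Under the assumption of [1], our contributions are the following.

(i) For two equal communities with mean weights $\pm\rho$, the worst-case overlap jumps from $0$ to $1-1/e$ at $\theta^2=e$ and then follows the Gaussian curve. The same threshold decides whether DFA is guaranteed to beat chance.

(ii) In that model, removing noise can destroy the leading eigenvector. For $e-1<\theta^2<e$ it is informative whenever all variances equal $\sigma^2$. It can become uninformative when the noise is deleted from all but $o(n^2)$ pairs.

(iii) Over all connectivity matrices and community sizes, with boundedly many communities, the worst-case overlap jumps from $0$ to the Gaussian curve at $\theta^2=e^2/(e-1)$.

(iv) In the model of (i), the worst-case exact recovery threshold of DFA is $\theta^2=(e-1)^2\log n$.

We also find these thresholds when the assumption is replaced by $\sigma^2n\ge b\tau^2\log n$, for any fixed $b>0$.

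***Notations.*** For $f\in\mathbb R^n$, put $\langle f\rangle=n^{-1}\sum_if_i$. Products, quotients and functions of vectors are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. Leading eigenvalues are those largest in modulus, with ties broken arbitrarily. "With high probability" (w.h.p.) means with probability tending to one. Positive results hold for arbitrary sequences of models and are therefore uniform. Constants $c,C>0$ depend on neither $n$ nor the noise law.

## 2. The model and its worst case

Let $Z\in\{0,1\}^{n\times K}$ be a membership matrix with nonempty communities, and let $P$ be a symmetric $K\times K$ matrix of rank $K_0\ge1$. In DFM one observes $\hat A=A+W$, where $\mathbb EA=\Omega=\rho ZPZ^\top$ and $W$ is centered noise. The entries of $W$ may have different laws.

**Assumption 1.** The entries of the symmetric matrix $\hat A-\Omega$ on and above the diagonal are independent and centered. They have variance at most $\sigma^2$ and modulus at most $\tau$, where $\sigma^2n\ge b\tau^2\log n$ and $b>0$ is fixed.

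For $b=1$ this is Assumption 1 of [1], where $\sigma^2$ is written $\gamma\rho+\sigma_W^2$. We read $\tau$ as an almost sure bound, as the proof in [1] does. Put $d=b\log n$ and
$$Y=\frac{\hat A}{\sigma\sqrt n}=\Theta+H,\qquad \Theta=\frac{\Omega}{\sigma\sqrt n}.$$
Then $\theta$ is the smallest nonzero singular value of $\Theta$, and
$$\mathbb EH_{ij}=0,\qquad \mathbb EH_{ij}^2\le 1/n,\qquad |H_{ij}|\le d^{-1/2}.\tag{1}$$
Call a symmetric $H$ with independent entries satisfying (1) *admissible*. Every admissible $H$ occurs in DFM: take $A=\Omega$ and $W=\sigma\sqrt nH$.

DFA computes $K_0$ orthonormal leading eigenvectors $\hat u_1,\dots,\hat u_{K_0}$ of $Y$. It then solves k-means exactly, with $K$ clusters, on the rows of $[\hat u_1,\dots,\hat u_{K_0}]$. Let $\mathrm{err}$ be its fraction of misclassified nodes, minimized over relabelings. If the columns of $U$ form an orthonormal basis of the range of $\Omega$, define the overlap
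$$\mathrm{ov}=\min_{a\le K_0}\|U^\top\hat u_a\|^2 .$$

**Definition 1.** The *signed bisection model* has two communities of size $n/2$ and $P=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. With label vector $x\in\{\pm1\}^n$ and $u=x/\sqrt n$, it has $\Theta=\theta uu^\top$ and $\theta=\rho\sqrt n/\sigma$.

The bound of [1] is $O(\log n/\theta^2)$ in this model too. The closest earlier results compare with ours as follows.

- Alt, Ducatez and Knowles [8] and Tikhomirov and Youssef [9] found the extreme eigenvalues of identically distributed sparse noise at $d=b\log n$. The constant $\Lambda_b$ below is theirs. Dumitriu, Flynn and Wang [10] proved a BBP transition for denser homogeneous sparse noise. Constant variance does not give the worst-case threshold, as Theorem 1 shows.
- Spiked models with a given variance profile are studied in [11–14], and perturbation bounds for heterogeneous noise appear in [15]. Ferreira and Metz [13] observe that inhomogeneity can move the transition non-monotonically. We optimize over all profiles and all entry laws allowed by (1).
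- Hong, Balzano and Fessler [16] show that equal variances are most favorable for PCA in a covariance model with fixed *average* variance. Our constraint is on the *maximal* variance.
- Sharp analyses of spectral clustering for Gaussian and Bernoulli weights appear in [7, 17]. Theorem 3 adapts the leave-one-out method of [7] to the whole class (1).

## 3. The limits of DFA

Let $\alpha=\alpha_b>1$ solve $b(\alpha\log\alpha-\alpha+1)=1$, and put
$$\Lambda_b=\frac{a}{\sqrt{a-1}},\qquad a=\max(\alpha_b,2).$$
Thus $\alpha_1=e$ and $\Lambda_1^2=e^2/(e-1)$, while $\alpha_b\downarrow1$ as $b\to\infty$.

Let $S$ have entries $s_{ij}=\mathbb EH_{ij}^2$ for $i\ne j$, and $s_{ii}=0$. Define vectors
$$c_0=\mathbf 1,\qquad c_1=0,\qquad c_{k+2}=\sum_{j=0}^kc_j\,(Sc_{k-j}),\qquad m(z)=\sum_{k\ge0}c_kz^{-k-1}.$$
The odd coefficients vanish and the even ones are at most the Catalan numbers. Hence $z_*:=\limsup_k\|c_k\|_\infty^{1/k}\le2$. For $z>z_*$, the vector $m$ solves the quadratic vector equation [18]
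$$1/m=z-Sm.\tag{2}$$
Put $M(z)=\langle m(z)\rangle$ and $q(z)=-\frac{d}{dz}m(z)$.

In the signed bisection model, the signal eigenvalue will be located by $M=1/\theta$, and its overlap will be $M^2/\langle q\rangle$. The next lemma controls these quantities for all profiles at once.

**Lemma 1.** For every symmetric $S$ with entries in $[0,1/n]$, the following hold.

(a) If $z>z_*$ and $M=M(z)<1$, then $1/M\le z\le 1/M+M$ and $M^2/\langle q\rangle\ge1-M^2$.

(b) For each $t>1$ there is a unique $z_t>z_*$ with $M(z_t)=1/t$. For $t'>t$ we have $z_{t'}-z_t\ge(1-t^{-2})(t'-t)$.

(c) For $z=z_{\sqrt\alpha}$ and $s=z\log\alpha$,
$$sz-\langle e^{sm(z)}-1\rangle\ge1/b.\tag{3}$$

(d) Let $z>2$, let $\omega$ be a probability vector, and put $\bar m=\sum_i\omega_im_i(z)$. If $\bar m^2\le\sqrt5-2$, then $\bar m^2/\sum_i\omega_iq_i(z)\ge1-\bar m^2$.

Condition (3) rules out noise eigenvalues created by unusually heavy rows. This is the content of the following auxiliary bound.

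**Lemma 2.** Let $H$ be admissible. Suppose that deterministic $z\in[z_*+c,C]$ and $s>0$ satisfy (3). Then $\|H\|\le z+o_P(1)$. In particular, every admissible $H$ satisfies $\|H\|\le\Lambda_b+o_P(1)$.

We can now state the main results.

**Theorem 1.** Consider the signed bisection model with $b,\theta>0$ fixed.

(a) If $\theta^2>\alpha_b$, then every admissible noise gives
$$\mathrm{ov}\ge1-\theta^{-2}-o_P(1).$$
If also $\theta^2>2$, which is automatic for $b=1$, then
$$\mathrm{err}\le\frac12-\frac{\kappa^2}{1+\kappa^2}+o_P(1),\qquad \kappa=1-\frac2{\theta^2}.$$

(b) If $\theta^2<\alpha_b$, then some admissible noise gives $\mathrm{ov}\to0$ and $\mathrm{err}\to1/2$ in probability.

(c) If $H$ is admissible, all its off-diagonal variances equal $1/n$, and $\theta^2>\max(1,\alpha_b-1)$, then $\mathrm{ov}\to1-\theta^{-2}$ in probability. In particular, the overlap bound in (a) is attained.

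**Theorem 2.** Fix $K\ge2$ and $b,\theta>0$.

(a) If $\theta>\Lambda_b$, then for all $P$ and $Z$ and every admissible noise, $\mathrm{ov}\ge1-\Lambda_b^2/\theta^2-o_P(1)$. If also $\theta^2>2+\sqrt5$, which is automatic for $b=1$, then
$$\mathrm{ov}\ge1-\theta^{-2}-o_P(1).$$

(b) If $\theta<\Lambda_b$, there is a model with $K_0=K$, all community sizes proportional to $n$, and admissible noise, for which $\mathrm{ov}\to0$ in probability.

The second bound in (a) is attained already for $K=2$, by Theorem 1(c). Theorem 2 concerns the eigenvectors and makes no claim about the k-means step.

**Theorem 3.** Consider the signed bisection model with $b,\beta>0$ fixed.

(a) If $\beta>\alpha_b-1$ and $\theta\ge\beta\sqrt{b\log n}$, then $\mathrm{err}=0$ w.h.p. for every admissible noise.

(b) If $\beta<\alpha_b-1$ and $\theta=\beta\sqrt{b\log n}$, then $\mathrm{err}>0$ w.h.p. for some admissible noise.

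The lower bounds come from the first three examples below. A *sparse sign* takes each of the values $\pm d^{-1/2}$ with probability $d/(2n)$ and is zero otherwise.

**Example 1 (noise on few pairs).** Fix a set $T$ of $\lfloor n/\log^4n\rfloor$ nodes. Put independent sparse signs between $T$ and its complement, and no noise elsewhere. This proves Theorem 1(b). By Theorem 1(c), placing sparse signs on *all* pairs restores the overlap when $\max(1,\alpha-1)<\theta^2<\alpha$. The reason is that widespread noise lifts the signal eigenvalue from $\theta$ to $\theta+1/\theta$. Noise on few pairs gives no such lift, but it still creates heavy rows.

**Example 2 (a noiseless community).** Let $\mathcal C_1$ have $n_1=\lfloor\varepsilon n\rfloor$ nodes. Split the rest as equally as possible into $\mathcal C_2,\dots,\mathcal C_K$, with sizes $n_2,\dots,n_K$. Take
$$\Theta=\frac{\theta}{n_1}\mathbf 1_{\mathcal C_1}\mathbf 1_{\mathcal C_1}^\top+\log n\sum_{k\ge2}\frac1{n_k}\mathbf 1_{\mathcal C_k}\mathbf 1_{\mathcal C_k}^\top .$$
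Put independent sparse signs on the entries with both indices outside $\mathcal C_1$, and no noise elsewhere. For small $\varepsilon$ this proves Theorem 2(b).

**Example 3 (skewed weights).** For $i<j$ let $H_{ij}=-x_ix_j(J_{ij}-d/n)/\sqrt d$, where the $J_{ij}$ are independent Bernoulli$(d/n)$ variables. Let $H_{ii}=0$. This proves Theorem 3(b).

**Example 4 (dense noise).** If $\tau^2\log n=o(\sigma^2n)$, then Assumption 1 eventually holds for every $b$. In the signed bisection model, Theorem 1 then gives $\mathrm{ov}\ge1-\theta^{-2}-o_P(1)$ for all $\theta>1$. In this regime constant variance is least favorable for the overlap.

## 4. Conclusions

Under the assumption of [1], DFA has worst-case thresholds $\theta^2=e$ and $\theta^2=(e-1)^2\log n$ in the signed bisection model. Over all models with boundedly many communities, its eigenvectors have threshold $\theta^2=e^2/(e-1)$. No sharper analysis can lower these values without changing the algorithm or the assumption. We have not treated equality at the thresholds, growing $K$, or the worst-case threshold for each individual pair $(P,Z)$.

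## Appendix A. Proofs

### A.1. Preliminaries

Let $h_i$ be column $i$ of $H$, and let $H^{(i)}$ be $H$ with row and column $i$ set to zero. These two are independent. Expanding exponentials and using (1), we get for deterministic vectors $a$
$$\mathbb E\exp\Big(d\sum_{j\neq i}H_{ij}^2a_j\Big)\le\exp\Big(d\sum_js_{ij}(e^{a_j}-1)\Big)\quad(a\ge0),\tag{4}$$
$$\mathbb E\exp\big(\sqrt d\,h_i^\top a\big)\le\exp\big(d\langle e^{|a|}-1-|a|\rangle\big).\tag{5}$$

**Degrees.** Suppose $N\asymp n$ and $Np=(1+o(1))b'\log n$. Fix a set $T$ of $\lfloor n/\log^4n\rfloor$ vertices of $G(N,p)$. Their numbers of neighbors outside $T$ are independent binomials. For fixed $a>1$, Stirling's formula shows that each exceeds $aNp$ with probability $n^{-b'(a\log a-a+1)+o(1)}$. Hence
$$\max_{i\in T}\#\{\text{neighbors of }i\text{ outside }T\}\ge(\alpha_{b'}-o_P(1))Np.\tag{6}$$

**The vector equation.** Put $F_{ij}(z)=m_is_{ij}m_j$. Differentiating (2) gives $q=m^2(1+Sq)$. So the positive vector $f=q/m$ satisfies
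$$f=m+Ff.\tag{7}$$
In particular $Ff<f$, and therefore $\|F(z)\|<1$. The function $zm_i(z)$ is nonincreasing, and $1/m_i(z)$ is positive with derivative at least one. Comparing $z$ with points decreasing to $z_*$ yields
$$1/z\le m_i(z)\le1/(z-z_*),\qquad\|F(z)\|\le(z_*/z)^2.\tag{8}$$
For $z=\mu+1/\mu$ with $0<\mu<1$, the Catalan bound gives $m_i(z)\le\mu$.

**Lemma 3.** For admissible $H$ and fixed $k$, uniformly over deterministic unit vectors $v,w$,
$$\mathbb E\Big|v^\top H^kw-\sum_iv_iw_ic_{k,i}\Big|^2\to0.$$

*Proof.* Expand $\mathbb E(v^\top H^kw)^2$ over pairs of walks, and group the pairs into their finitely many isomorphism types. Every edge must be used at least twice. Each of the four endpoints carries a factor from $v$ or $w$. Summing over the label of a vertex costs at most $n$, $\sqrt n$ or $1$, according as it carries zero, one or at least two such factors.

Consider a connected component with $g$ independent cycles and $\nu$ edge traversals beyond two per edge. By (1) it contributes at most $n^{-g}d^{-\nu/2}$. If it contains all four endpoints and they are not all equal, there is a further factor $n^{-1/2}$.

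Up to $o(1)$, only pairs of closed tree walks remain, with each edge used exactly twice. The two trees are disjoint or share only their root. Decomposing at the first return to the root shows that such walks from $i$ have total weight $c_{k,i}+O(1/n)$. Dropping distinctness of labels between the two trees also costs $O(1/n)$. Since $\sum_i|v_iw_i|\le1$, the second moment is $(\sum_iv_iw_ic_{k,i})^2+o(1)$. The same count for one walk gives the mean $\sum_iv_iw_ic_{k,i}+o(1)$. ∎

Put $G(z)=(zI-H)^{-1}$. Suppose $\|H\|\le z_0+o_P(1)$ for a bounded deterministic $z_0\ge z_*$, and fix $\varepsilon>0$. By (8), $c_{k,i}\le(2/\varepsilon)(z_0+\varepsilon/2)^{k+1}$. We may therefore truncate the Neumann series and apply Lemma 3. Uniformly in $z\ge z_0+\varepsilon$,
$$z\,v^\top G(z)w=z\sum_iv_iw_im_i(z)+o_P(1),\qquad z^2v^\top G(z)^2w=z^2\sum_iv_iw_iq_i(z)+o_P(1).\tag{9}$$
By bilinearity, (9) is also uniform over unit vectors in a deterministic subspace of bounded dimension.

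### A.2. Proof of Lemma 1

**(a)** View the profile as a weighted graph by setting
$$p_i=\frac{m_i}{nM},\qquad w_{ij}=ns_{ij}\in[0,1],\qquad\delta_i=\sum_jw_{ij}p_j,\qquad\bar\delta=\sum_ip_i\delta_i .$$
Equation (2) reads $1/m_i=z-M\delta_i$. Multiplying by $m_i$ and averaging gives
$$z=1/M+M\bar\delta,$$
which proves the bounds on $z$.

The signless Laplacian $(Qf)_i=\delta_if_i+\sum_jw_{ij}p_jf_j$ has nonnegative entries and is self-adjoint on $\ell^2(p)$. We claim that $Q\preceq(1+\bar\delta)I$. This is a weighted analogue of a degree inequality of Das [19]. Indeed,
$$\sum_jw_{ij}p_j\delta_j\le\min(\delta_i,\bar\delta)\le(1-\delta_i)\delta_i+\delta_i\bar\delta,$$
so $Q\delta\le(1+\bar\delta)\delta$ entrywise. Indices with $\delta_i=0$ give zero rows and columns of $Q$. The Perron–Frobenius bound on the remaining indices proves the claim. Consequently
$$zI-MQ\succeq(1/M-M)I.\tag{10}$$
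Dividing (7) by $m$ gives $(zI-MQ)f=\mathbf 1$. Hence
$$\langle q\rangle=M\sum_ip_if_i\le \frac{M}{1/M-M}=\frac{M^2}{1-M^2}.$$

**(b)** The function $M$ is continuous and strictly decreases to zero. Suppose $M(z_*+)<1$. Then $z_*\ge1$, and $m(z_*+)$ is a finite positive solution of (2) at $z_*$. The proof of (10) applies to this solution.

The Jacobian of $1/m+Sm$ with respect to $\log m$ is $-(zI-MQ)$, so it is invertible there. By the analytic implicit function theorem, every $m_i$ continues analytically through $z_*$. This contradicts Pringsheim's theorem, by which a power series with nonnegative coefficients is singular at its radius of convergence. Thus $z_t$ exists for every $t>1$. Finally, $dz_t/dt=M^2/\langle q\rangle\ge1-t^{-2}$ by (a).

**(c)** Put $g=zm$ and $a=\log\alpha$. We have $z\ge\sqrt\alpha$ and $(Sm)_i\le M=\alpha^{-1/2}$. So (2) gives $1\le g_i\le\alpha/(\alpha-1)$, and hence $0\le a(g_i-1)\le1$. Since $e^y\le1+2y$ on $[0,1]$,
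$$\langle e^{sm}-1\rangle=\alpha\langle e^{a(g-1)}\rangle-1\le\alpha-1+2a\alpha(\langle g\rangle-1).$$
On the other hand $z=\sqrt\alpha\,\langle g\rangle$, so
$$sz=a\alpha\langle g\rangle^2\ge a\alpha+2a\alpha(\langle g\rangle-1).$$
The difference is at least $a\alpha-\alpha+1=1/b$.

**(d)** Write $z=\mu+1/\mu$ with $\mu<1$. Put $y=\mu^2$ and $g_i=zm_i\in[1,1+y]$. Row $i$ of $F$ sums to $g_i-1\le y$. So (7) gives $\|f\|_\infty\le\mu/(1-y)$, and then
$$z^2q_i\le g_i^2+g_i(g_i-1)\frac{1+y}{1-y}\le1+(g_i-1)\frac{3+y}{1-y}.$$
The last step bounds a convex function by its chord on $[1,1+y]$. With $r=\bar m/\mu\le1$, averaging gives
$$\sum_i\omega_iq_i\le \frac{y[(3+y)r-2]}{1-y^2}.$$
We need this to be at most $yr^2/(1-yr^2)$. The relevant difference factors as
$$(1-y^2)r^2-[(3+y)r-2](1-yr^2)=(1-r)\big[2-\bar m(\mu+1/\mu)-(3+\mu^2)\bar m^2\big].$$
For fixed $\bar m$, the last bracket is concave in $\mu\in[\bar m,1]$. Its endpoint values are $1-4\bar m^2-\bar m^4$ and $2-2\bar m-4\bar m^2$. Both are nonnegative when $\bar m^2\le\sqrt5-2$. ∎

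### A.3. Proof of Lemma 2

The diagonal of $H$ has norm at most $d^{-1/2}$, so we delete it. It suffices to bound the largest eigenvalue, since the argument also applies to $-H$. Fix $\varepsilon\in(0,1)$ and write $m=m(z)$. By (8), the $m_i$ are bounded above and away from zero, and $\|F\|\le r$ for a constant $r\in(0,1)$.

Condition (3) forces $s\ge1/(bC)$. So (4) with $a=sm$, followed by a union bound, gives w.h.p.
$$\max_i\sum_jH_{ij}^2m_j\le z+\varepsilon.\tag{11}$$

**Step 1: a quadratic form bound.** We adapt the nonbacktracking method of [4]. Let $X_{ij}=\sqrt{m_im_j}H_{ij}$, so that $\mathbb EX_{ij}^2=F_{ij}$ and $|X_{ij}|\le Cd^{-1/2}$. Define
$$B_{(i,j),(k,l)}=X_{kl}\mathbf 1\{j=k,\ l\ne i\}.$$
We first show that w.h.p. $B$ has spectral radius below one.

Take $L=\lceil3\log n/\log(1/r)\rceil$. Then $\mathbb E\|B^L\|_F^2$ is at most $n$ times the sum of $|\mathbb E\prod X|$ over pairs of nonbacktracking walks of length $L$ with a common start and a common end. Only pairs using every edge at least twice contribute. Let their union have $g$ independent cycles and $L-\nu/2$ edges.

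Call the start, the end and the vertices of degree at least three *special*. All other vertices have degree two. The union thus consists of $k\le L$ chains joining $k+1-g$ special vertices. Summing degrees gives $2k\ge3(k+1-g)-4$, so $k\le3g+1$. The walks traverse whole chains, at most $2k+\nu$ times in total.

The isomorphism type is determined by $k$, the lengths and endpoints of the chains, and the two sequences of oriented chains. For given $g$ and $\nu$ there are therefore at most $(2L)^{15g+8}(6g+2)^\nu$ types. Since $F_{ij}\le C/n$ and $\|F\|\le r$, we have $(F^l)_{ij}\le Cr^l/n$ for all $l\ge1$. Applying this to each chain, one type contributes at most $n^{1-g}C^{3g+1}r^L(Cd^{-1/2})^\nu$. Hence
$$\mathbb E\|B^L\|_F^2\le n^2r^L\sum_{g\ge0}\sum_{\nu\le2L}n^{-g}C^{3g+1}(2L)^{15g+8}\Big(\frac{C(6g+2)}{\sqrt d}\Big)^\nu .$$
Because $y^\nu\le e^{2Ly}$ for $y\ge0$, the last factor is at most $n^{(g+1)o(1)}$, uniformly in $g$. The right side is thus at most $n^{-1+o(1)}$, and Markov's inequality proves the claim.

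The Ihara–Bass formula [4, Lemma 4.1] states that $t>\max|X_{ij}|$ is an eigenvalue of $B$ if and only if the matrix
$$\operatorname{diag}\Big(1+\sum_k\frac{X_{ik}^2}{t^2-X_{ik}^2}\Big)-\Big(\frac{tX_{ij}}{t^2-X_{ij}^2}\Big)_{i,j}$$
is singular. This matrix tends to $I$ as $t\to\infty$. By continuity it is w.h.p. positive definite at $t=1$. By (11) and a row-sum bound, at $t=1$ it differs from $I-X+\operatorname{diag}(\sum_kX_{ik}^2)$ by $O(d^{-1/2})$ in norm.

Put $\xi_i=\sum_j(H_{ij}^2-s_{ij})m_j$ and $V=\{i:\xi_i>\varepsilon\}$. Conjugating by $\operatorname{diag}(m)^{-1/2}$ and using (2) and (11), we get w.h.p.
$$H\preceq(z+o(1))I+\operatorname{diag}(\xi)\preceq(z+2\varepsilon)I+C\operatorname{diag}(\mathbf 1_V).\tag{12}$$

**Step 2: removing one node.** Fix $\eta>0$ and a bounded deterministic $\lambda$ with $\lambda-\eta\ge z+3\varepsilon$. Define the spectral projections $\Pi=\mathbf 1\{H>\lambda+\eta\}$ and $\Pi^{(i)}=\mathbf 1\{H^{(i)}>\lambda-\eta\}$. We show that w.h.p.
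$$\Pi_{ii}\le\eta^{-2}h_i^\top\Pi^{(i)}h_i\quad\text{for all }i.\tag{13}$$

Let $\phi(y)=1/\max(\lambda-y,\eta)$. For all real $y$ and all $l\ge1$,
$$\Big|\phi(y)-\sum_{k<2l}y^k\lambda^{-k-1}\Big|\le\frac1\eta\Big(\frac y{\lambda-\eta}\Big)^{2l}.$$
Apply Lemma 3 to coordinate vectors, use $c_{k,j}\le m_jz^{k+1}$, and then let $l\to\infty$. This gives $\max_j\mathbb E|\phi(H)_{jj}-m_j(\lambda)|\to0$.

For a given $i$, put $R=\phi(H^{(i)})$ and $a_j=(R_{jj}-m_j)_+\le1/\eta$. Since $\phi$ is $\eta^{-2}$-Lipschitz,
$$\|R-\phi(H)\|_F\le\eta^{-2}\|H-H^{(i)}\|_F\le\eta^{-2}\sqrt{2n/d}.$$
Also $m(\lambda)\le m$. So there is a deterministic $\delta_n\to0$ such that w.h.p. $\langle a\rangle\le\delta_n$ for all $i$ simultaneously.

Condition on an $H^{(i)}$ with $\langle a\rangle\le\delta_n$. Applying (4) to $2a/(b\varepsilon)$ gives $\mathbb P(\sum_jH_{ij}^2a_j>\varepsilon)\le n^{-2+o(1)}$.

Next expand the fourth moment of $\sum_{j\ne k}H_{ij}R_{jk}H_{ik}$. A nonzero term has $l\in\{2,3,4\}$ distinct indices, each occurring at least twice. Its $H$-factor has expectation at most $n^{-l}d^{l-4}$ in modulus.

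- For $l=2$, the $R$-factors sum to $O(\sum R_{jk}^4)=O(n)$.
- For $l=3,4$, the index pairs form two double edges, a triangle with one double edge, or a four-cycle. By Cauchy–Schwarz, the moduli of the $R$-factors sum to $O(\|R\|_F^4)=O(n^2)$.

The fourth moment is therefore $O(1/(nd))=o(1/n)$. A union bound and (11) now give, w.h.p. for all $i$,
$$h_i^\top Rh_i\le z+3\varepsilon<\lambda.$$

The subspace $\ker\Pi^{(i)}$ contains the $i$th coordinate vector. By the last display and the Schur complement, the compression of $H$ to this subspace has no eigenvalue above $\lambda$. The Davis–Kahan $\sin\Theta$ theorem gives
$$\|\Pi(I-\Pi^{(i)})\|\le\eta^{-1}\|\Pi^{(i)}H(I-\Pi^{(i)})\|=\eta^{-1}\|\Pi^{(i)}h_i\|,$$
which proves (13).

**Step 3: counting eigenvalues.** For a small constant $t>0$, (4) gives $\mathbb Ee^{td\xi_i}\le e^{Cdt^2}\le e^{td\varepsilon/2}$. Tilt the law of $h_i$ by $e^{td\xi_i}$. Its coordinates stay independent, and $1\le e^{tdm_jH_{ij}^2}\le1+CdH_{ij}^2$. So their tilted second moments are $O(1/n)$ and their tilted means are $O(\sqrt d/n)$. Since $\mathbf 1_{i\in V}\le e^{td(\xi_i-\varepsilon)}$,
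$$\big\|\mathbb E[\mathbf 1_{i\in V}h_ih_i^\top]\big\|\le Ce^{-td\varepsilon/2}d/n\le n^{-1-2\chi}\tag{14}$$
for large $n$. Here $\chi>0$ does not depend on $\lambda$ or $\eta$.

Let $N(y)$ count the eigenvalues of $H$ above $y$. Take the trace of (12) against $\Pi$ and use (13). Then w.h.p.
$$\varepsilon N(\lambda+\eta)\le C\eta^{-2}\sum_i\mathbf 1_{i\in V}\,h_i^\top\Pi^{(i)}h_i .$$
Suppose $N(\lambda-\eta)\le n^a$ w.h.p. Interlacing gives $\operatorname{tr}\Pi^{(i)}\le N(\lambda-\eta)$, so we may insert $\mathbf 1\{\operatorname{tr}\Pi^{(i)}\le n^a\}$ in each summand. By independence and (14), the resulting sum has mean at most $n^{a-2\chi}$. Hence $N(\lambda+\eta)\le n^{a-\chi}$ w.h.p.

Start from $N(z+3\varepsilon)\le n$ and repeat this $J=\lfloor1/\chi\rfloor+1$ times with $\eta=\varepsilon/(2J)$. We obtain $N(z+4\varepsilon)=0$ w.h.p., which proves the first assertion.

For the second, fix $z=\mu+1/\mu>\Lambda_b$ with $\mu<1$. Then $m_i\le\mu$ and $z/\mu=1+\mu^{-2}>\alpha$. So (3) holds with $s=(\log\alpha)/\mu$. ∎

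### A.4. Proof of Theorem 1

**Overlap in (a).** Put $z_0=z_{\sqrt\alpha}$. By Lemma 1(a,b), $z_0$ and $z_\theta$ are bounded, and both $z_0-z_*$ and $z_\theta-z_0$ are bounded away from zero. Lemma 1(c) and Lemma 2 give $\|H\|\le z_0+o_P(1)$.

The slope of $M$ is at most $-z^{-2}$. So by (9), the equation $\theta u^\top G(\lambda)u=1$ has w.h.p. a root $\lambda=z_\theta+o_P(1)$. This root is an eigenvalue of $Y$ with eigenvector $G(\lambda)u$. By interlacing, all other eigenvalues lie in $[-\|H\|,\|H\|]$, so $\lambda$ is the leading one. By (9) and Lemma 1(a),
$$\mathrm{ov}=\frac{(u^\top G(\lambda)u)^2}{u^\top G(\lambda)^2u}=\frac{M(\lambda)^2}{\langle q(\lambda)\rangle}+o_P(1)\ge1-\theta^{-2}-o_P(1).$$

**Error in (a).** Let $v=\hat u_1$. For a bipartition $\hat x\in\{\pm1\}^n$, let $w$ be the unit vector along $\hat x-\langle\hat x\rangle\mathbf 1$. Its k-means cost is $1-n\langle v\rangle^2-(w^\top v)^2$. The true partition has $w=u$, so the optimal one satisfies $(w^\top v)^2\ge\mathrm{ov}$. The triangle inequality for angles gives $|u^\top w|\ge2\,\mathrm{ov}-1\ge\kappa-o_P(1)$.

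Let the smaller cluster have $pn$ nodes, and put $r=|x^\top\hat x|/n=1-2\,\mathrm{err}$. Then $r\le2p$, so
$$(u^\top w)^2=\frac{r^2}{4p(1-p)}\le\frac r{2-r}.$$
Hence $r\ge2\kappa^2/(1+\kappa^2)-o_P(1)$, which is the stated bound.

**(b)** Use Example 1. The matrix $H$ is bipartite, so (6) gives
$$\lambda_{\max}(Y)\ge\lambda_{\max}(H)=\|H\|\ge\max_i\|h_i\|\ge\sqrt\alpha-o_P(1).$$
Also $\mathbb E\|Hu\|^2\le2|T|/n$. A leading eigenpair $(\lambda,v)$ satisfies $(\lambda-\theta)u^\top v=(Hu)^\top v$. Since $\theta<\sqrt\alpha$, we get $u^\top v=O_P(\log^{-2}n)$, and so $\mathrm{ov}\to0$.

Only $O_P(n/\log^3n)$ rows of $H$ are nonzero. On the other rows, $v_i=\theta(u^\top v)u_i/\lambda$. By Cauchy–Schwarz, the centered vector $\tilde v=v-\langle v\rangle\mathbf 1$ therefore satisfies
$$\|\tilde v\|_1^2=O_P(n/\log^3n),\qquad\|\tilde v\|^2=1-o_P(1).$$
As above, k-means maximizes $(\sum_{i\in I}\tilde v_i)^2/(|I|(1-|I|/n))$ over nonempty proper subsets $I$. Let $\Gamma$ be the maximum.

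Taking $I$ to index the $k$ largest positive entries shows that the $k$th of them has square at most $\Gamma/k$. The same holds for the negative entries, so $\|\tilde v\|^2\le2\Gamma(1+\log n)$. On the other hand, the smaller optimal cluster $I$ satisfies $\Gamma\le2\|\tilde v\|_1^2/|I|$. Thus $|I|=O_P(n/\log^2n)$, and $\mathrm{err}\to1/2$.

**(c)** Now every $m_i$ equals $M$, and $z=1/M+(1-1/n)M$. Thus $z_\theta\to\theta+1/\theta$, which exceeds $\Lambda_b$ by the hypothesis on $\theta$. Repeat the overlap argument of (a) with $z_0=\Lambda_b$, and use $M^2/\langle q\rangle=1-(1-1/n)M^2$. ∎

### A.5. Proof of Theorem 2

**(a)** Lemma 3 gives $\|U^\top HU\|=o_P(1)$. By interlacing with $U^\top YU$, each of the $K_0$ leading eigenpairs $(\lambda,v)$ has $|\lambda|\ge\theta-o_P(1)$. The identity $\lambda(I-UU^\top)v=(I-UU^\top)Hv$ and Lemma 2 give the first bound.

For the second, assume $\lambda>0$, since negative eigenvalues are handled by considering $-Y$. We have $v=G(\lambda)\Theta v$. The unit vector $w=\Theta v/\|\Theta v\|$ lies in the range of $U$, so
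$$\|U^\top v\|^2\ge(w^\top v)^2=\frac{(w^\top G(\lambda)w)^2}{w^\top G(\lambda)^2w},\qquad w^\top G(\lambda)w=\frac{v^\top\Theta v}{\|\Theta v\|^2}\le\frac1\theta .$$
Apply (9) with $z_0=\Lambda_b$, uniformly over the range of $U$, and put $\omega_i=w_i^2$. Then $\bar m=\sum_i\omega_im_i(\lambda)\le1/\theta+o_P(1)$. Since $1\le\lambda m_i\le2$ and $\lambda^2q_i\ge1$, the ratio above equals $\bar m^2/\sum_i\omega_iq_i(\lambda)+o_P(1)$. As $\theta^{-2}<\sqrt5-2$, Lemma 1(d) finishes the proof.

**(b)** We use the following case of [9, Theorem A]. Let a symmetric $N\times N$ matrix have independent entries on and above the diagonal, each a uniform sign with probability $p$ and zero otherwise. Suppose $Np\to\infty$, and let $\Delta$ be the largest number of nonzero entries in a row. Then for fixed $k$, the $k$th singular value is
$$(1+o_P(1))\sqrt{Np}\,\frac a{\sqrt{a-1}},\qquad a=\max\Big(2,\frac\Delta{Np}\Big).$$

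In Example 2, choose $\varepsilon$ with $\sqrt{1-\varepsilon}\,\Lambda_b>\theta$. By (6) and $\alpha_{(1-\varepsilon)b}\ge\alpha_b$, the first $2K$ singular values of $H$ exceed $\theta$ w.h.p.

The matrix $Y$ is block diagonal, and its block on $\mathcal C_1$ has norm $\theta$. The other block is a perturbation of the noise of rank $K-1$. By Weyl's inequalities its $K$th singular value lies in $(\theta,\|H\|]$. Therefore $\hat u_K$ vanishes on $\mathcal C_1$, and
$$(\log n)\|U^\top\hat u_K\|=\|\Theta\hat u_K\|\le2\|H\|=O_P(1).$$
So $\mathrm{ov}\to0$. ∎

### A.6. Proof of Theorem 3

In both parts $\theta\ge\beta\sqrt d$. By Lemma 2, w.h.p. $\|H^{(i)}\|\le\|H\|\le C$ for all $i$. The leading eigenvalue is then $\lambda=\theta+O(1)$. Its eigenvector is proportional to $y(1/\lambda)$, where $y(t)=(I-tH)^{-1}x$. From (5) with $a=\pm(\log\alpha)x$ and a union bound,
$$\|Hx\|_\infty\le(\alpha-1+o_P(1))\sqrt d.\tag{15}$$
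We claim that
$$\sup_{0\le t\le2/\theta}\|y(t)-x-tHx\|_\infty=o_P(1).\tag{16}$$

Fix $t$ and $i$. Put $y=y(t)$, $y^{(i)}=(I-tH^{(i)})^{-1}x$ and $w=y^{(i)}-x$. Coordinate $i$ of the vector in (16) equals
$$th_i^\top(y-y^{(i)})+th_i^\top w.$$
The vector $(I-tH^{(i)})(y-y^{(i)})$ has $i$th coordinate $y_i-x_i$ and other coordinates $tH_{ji}y_i$. So $\|y-y^{(i)}\|\le C(1+|y_i|)$. The first term is thus $o(1)(1+\|y\|_\infty)$, and $\|w\|_\infty\le C(1+\|y\|_\infty)$.

For the second term, condition on $H^{(i)}$ with $\|H^{(i)}\|\le C$. Then $\langle w^2\rangle=O(t^2)=o(1)$. Fix $\varepsilon>0$ and apply (5) with $a=\pm sw/(1+\|w\|_\infty)$, where $s=4/(b\varepsilon)$. This gives
$$\mathbb P\big(|h_i^\top w|>\varepsilon\sqrt d\,(1+\|w\|_\infty)\big)\le n^{-4+o(1)}.$$
Take a union bound over $i$ and over a grid of values of $t$ with spacing $1/n$. Since $t\sqrt d\le2/\beta$, on the grid we have
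$$\|y-x-tHx\|_\infty\le o_P(1)(1+\|y\|_\infty).$$
Together with (15), this gives $\|y\|_\infty=O_P(1)$ and hence (16) on the grid. The vector in (16) is $O(\sqrt n)$-Lipschitz in $t$, so (16) follows.

Now take $y=y(1/\lambda)$. Uniformly in $i$,
$$x_iy_i=1+x_i(Hx)_i/\theta+o_P(1).\tag{17}$$
Since $\|y-x\|^2=o_P(n)$, the optimal k-means cost for $y$ is $o_P(n)$. The two centers are therefore $\pm1+o_P(1)$, and k-means splits the entries at a threshold $o_P(1)$. In particular, it classifies all but $o_P(n)$ nodes correctly.

If $\beta>\alpha-1$, then (15) and (17) give $\min_ix_iy_i\ge c$ w.h.p. This proves (a).

In Example 3, $x_i(Hx)_i=-(\sum_{j\ne i}J_{ij}-d)/\sqrt d+o(1)$. By (6) and (17), some node has $x_iy_i\le1-(\alpha-1)/\beta+o_P(1)$. If $\beta<\alpha-1$, that node is misclassified w.h.p. This proves (b). ∎
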